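\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Bootstrap Inference with Arbitrary Statistics in Nonlinear\\ Panel Data Models with Interactive Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The parametric bootstrap is known to be valid for the maximum likelihood estimator in nonlinear panels with interactive fixed effects. This paper asks whether one bootstrap can be valid for every statistic. We consider static models with a smooth, strictly concave loglikelihood, such as logit, probit and Poisson. We assume bounded regressors and effects, a known number of strong factors, and a preliminary estimator with error $O_p(1/T)$ for any slopes not under test. We construct a conditional parametric bootstrap whose tests have asymptotically exact size, uniformly over all statistics. When $N\asymp T$, it suffices that the unknown distribution of each loading, given the regressors and factors, has Fisher information $o(T)$. This threshold is sharp in the one-factor logit model. If information of order $T$ or nonrandom loadings are allowed, every resampling scheme that changes a nonvanishing share of the outcomes over-rejects for some statistic. Under a canonical link, bounded information, $N\asymp T$ and slowly vanishing tuning parameters, our bootstrap also reproduces the limit law, bias included, of statistics with an expansion like that of the maximum likelihood estimator. It then loses no local power on the resampled units.
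\end{abstract}

\section{Introduction}

Interactive fixed effects allow units to respond differently to unobserved common shocks. They have been a standard tool in linear panels since \citet{Pesaran2006} and \citet{Bai2009}. Discrete outcomes call for nonlinear models, in which the estimation of the effects distorts inference. \citet{CFW2021} derive the resulting bias of the maximum likelihood estimator (MLE) and show how to correct it.

\citet{XMDB2026} show that the parametric bootstrap reproduces this bias, so that no formula for it is needed. Their informal explanation is that the bootstrap panels resemble the real one, and hence so should whatever is computed from them. Their theorems are narrower than this explanation. They concern the global MLE and the associated average partial effects, and they rest on a stochastic expansion of that estimator.

Applied researchers compute much else. They use local maximizers, penalized estimators, and estimators with extra factors or data-driven tuning. They also wish to test the link function, the number of factors, or the absence of state dependence and spillovers. At present each such statistic needs its own asymptotic theory, and for many none is available.

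This paper asks whether the informal explanation can be made into a theorem: \emph{is there a bootstrap that is valid for every statistic?} For the logit model with additive effects the answer is classical. Row and column totals are sufficient for the effects, so panels drawn conditionally on these totals are exchangeable with the data \citep{Rasch1960,BesagClifford1989}. This argument is not available with interactive effects, where the totals would have to be weighted by the unknown effects. Nor is it available for the probit model.

We obtain three results. All concern static models with a smooth, strictly concave loglikelihood, bounded regressors and effects, and a known number of strong factors. Slopes that are not under test must have a preliminary estimator with error $O_p(1/T)$.

First, we construct such a bootstrap. It estimates the factors on a subset of the units. It then redraws the other units from the fitted model while keeping their fitted loadings, and a few statistics per period, close to the observed values. The resulting tests are asymptotically exact, uniformly over all measurable statistics (Theorem~\ref{thm:main}). The statistic need not have a limit distribution, and the regressors under test need not satisfy a non-collinearity condition.

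The factors are nonrandom. Each loading has its own unknown distribution, which may depend on all regressors and factors. When $N\asymp T$, we require that the Fisher information $\I$ of these distributions is $o(T)$. Roughly, the regressors must reveal less about a loading than the unit's own outcomes do. If $\I$ is bounded, $N$ may grow at any rate $o(T^2)$ that is at least of order $T$.

Second, this condition cannot be improved. Consider the one-factor logit model with $N\asymp T$. If $\I$ may be of order $T$, or the loadings may be nonrandom, then \emph{every} resampling scheme that changes a nonvanishing share of the outcomes over-rejects for some statistic (Theorem~\ref{thm:imp}). A bootstrap that changes a nonvanishing share and is valid for all statistics therefore exists if and only if $\I=o(T)$ (Corollary~\ref{cor:sharp}). Interactive effects differ in this respect from additive ones, for which no condition is needed.

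Third, validity for all statistics need not cost power. Suppose that the link is canonical, as in the logit and Poisson models, that $\I$ is bounded, that $N\asymp T$, and that the tuning parameters vanish slowly. Then the bootstrap consistently estimates the distribution of any asymptotically linear statistic that is orthogonal to the nuisance scores, including its bias (Theorem~\ref{thm:power}). A test based on the uncorrected MLE is then as powerful as the bias-corrected Wald test on the resampled units. These units can make up any fixed fraction of the sample below one.

The results have limits. Rejection probabilities are averaged over the distribution of the loadings. For non-canonical links we prove validity, but not efficiency. We do not treat confidence intervals for average partial effects, and we report no simulations.
\\[0.5em]
\noindent\textbf{Related literature}

\noindent
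This paper belongs to the literature on large-$T$ inference with incidental parameters \citep{HahnNewey2004,FVW2016,CFW2021}. The parametric bootstrap was studied for individual effects by \citet{KimSun2016} and \citet{HJ2024}, and for interactive effects by \citet{XMDB2026}. Other recent approaches are the jackknife of \citet{Higgins2026} and the higher-order orthogonal moments of \citet{BJW2026}. These results apply to particular estimators, or to estimators with a particular expansion. The linear analysis of \citet{MoonWeidner2015} shows how much work a single change of estimator can require.

Our method descends from conditional inference. \citet{DHW2025} characterize when exact conditioning is informative in logit models in which the effects enter with known weights. \citet{Tuvaandorj2026} discusses conditional bootstrap tests. Conditioning on a preliminary estimator and a score goes back to Le Cam's asymptotic sufficiency \citep{LeCamYang2000}.

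The closest work is the approximate co-sufficient sampling of \citet{BarberJanson2022}, extended to regularized estimators by \citet{ZhuBarber2023}. We take two ideas from \citet{BarberJanson2022}: the goal of approximate exchangeability, and the device of conditioning on a randomly perturbed MLE. Their error bound involves the squared estimation error of the whole parameter, multiplied by the fluctuation of the Hessian. In our model this product diverges, and Theorem~\ref{thm:imp} shows that no sharper analysis can give validity uniformly over nonrandom effects. We instead condition first by unit and then by period, and integrate over the loadings. To our knowledge, both the construction and the threshold are new.

\section{Methodology}

\subsection{Model setup}

For $i=1,\dots,N$ and $t=1,\dots,T$, the outcome $Y_{it}$ has density
\begin{equation}\label{eq:model}
f(\cdot\mid Z_{it}),\qquad Z_{it}=O_{it}+X_{it}'\beta_0+\alpha_{i0}'\gamma_{t0},
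\end{equation}
with respect to a measure $\nu$. The function $f$ is known, the loadings $\alpha_{i0}$ and factors $\gamma_{t0}$ lie in $\R^d$, and $O_{it}$ is a known offset. The dimensions of $\beta_0$ and $\alpha_{i0}$ are fixed.

Model \eqref{eq:model} is the null hypothesis. To test a value for some slopes, we put the corresponding terms in $O_{it}$ and leave the other regressors, if any, in $X_{it}$. Confidence sets follow by inverting the test. To test the specification, we set $O_{it}=0$.

We condition on $O$, $X$ and the factors and treat them as nonrandom. Let $\pi_i$ be the conditional distribution of $\alpha_{i0}$. It is unknown, and our procedure does not estimate it. Point masses are allowed, so nonrandom loadings are a special case. Define
\[
\I=\max_i\int\frac{\|\nabla\pi_i(\alpha)\|^2}{\pi_i(\alpha)}\,d\alpha ,\qquad J=\min(T,1+\I),
\]
where $\I=\infty$ unless every $\pi_i$ has a weakly differentiable density on $\R^d$.

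For example, let $\alpha_{i0}=\bar\alpha_i+hU_i$, where the $\bar\alpha_i$ are arbitrary functions of the regressors and factors, and the $U_i$ are independent draws from a fixed density with finite Fisher information. Then $\I\asymp h^{-2}$. Thus $\I=o(T)$ whenever $h$ is of larger order than $T^{-1/2}$, the standard error of an estimated loading. The regressors may load on the factors, as in \citet{Pesaran2006}. On the other hand, $\I\asymp T$ if a regressor is a noisy multiple of $\alpha_{i0}'\gamma_{t0}$ itself, as in Scenario~2 of \citet{XMDB2026}.

Write $\ell(y,z)=\log f(y\mid z)$, let $\ell_k$ be its $k$th derivative in $z$, and let $\omega(z)=-\E_z\ell_2(Y,z)$.

\subsection{Preliminary estimator}\label{sec:pilot}

The first $N_0$ units are \emph{pilot units}. Their outcomes are the same in every bootstrap panel. The other $n=N-N_0$ units are resampled.

Let $\hat\beta$ be an estimator of $\beta_0$ from the pilot units, and put $\hat\mu_{it}=O_{it}+X_{it}'\hat\beta$. Let $M$ be a known bound on the norms of the effects. First, obtain $\tilde\alpha_1,\dots,\tilde\alpha_{N_0}$ by maximizing
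\begin{equation}\label{eq:pilot}
\sum_{i\le N_0}\sum_t\ell(Y_{it},\hat\mu_{it}+\alpha_i'\gamma_t)
\end{equation}
over $\|\alpha_i\|,\|\gamma_t\|\le M$. Second, fix these loadings and let $\tilde\gamma_t$ maximize \eqref{eq:pilot} over $\|\gamma_t\|\le T$. Third, with $\tilde Z_{it}=\hat\mu_{it}+\tilde\alpha_i'\tilde\gamma_t$, take one unweighted scoring step:
\begin{equation}\label{eq:onestep}
\hat\gamma_t=\tilde\gamma_t+\Big(\sum_{i\le N_0}\tilde\alpha_i\tilde\alpha_i'\Big)^{-1}\sum_{i\le N_0}\tilde\alpha_i\,\frac{\ell_1(Y_{it},\tilde Z_{it})}{\omega(\tilde Z_{it})}.
\end{equation}
After this step, the first-order effect of the errors in $\tilde\alpha_i$ is a common linear transformation of the factors, which is harmless. Ties and singular matrices can be handled by any measurable convention.

\subsection{Bootstrap inference}\label{sec:boot}

There are two tuning parameters, $\sigma\ge1$ and $\tau>0$. For $i>N_0$, let
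$\hat\LL_i(y,a)=\sum_t\ell(y_{it},\hat\mu_{it}+a'\hat\gamma_t)$. Draw independent standard normal vectors $\xi_i$ and compute the perturbed loadings
\begin{equation}\label{eq:a}
a_i=\arg\max_{\|a\|\le T}\big\{\hat\LL_i(Y,a)+\sigma\xi_i'a\big\},\qquad \hat Z_{it}=\hat\mu_{it}+a_i'\hat\gamma_t .
\end{equation}
For a panel $y$, let $G_i(y)$ stack the vectors
\[
\big(a_i\,\ell_1(y_{it},\hat Z_{it})\big)_{t\le T},\qquad
\big(T^{-1/2}\operatorname{vec}(a_ia_i')\,\ell_2(y_{it},\hat Z_{it})\big)_{t\le T},\qquad
T^{-1}\sum_tX_{it}\,\ell_1(y_{it},\hat Z_{it}).
\]
The sum $G(y)=\sum_{i>N_0}G_i(y)$ contains the score and Hessian of each period and the score of $\beta$. Add independent noise to it:
\begin{equation}\label{eq:G}
\tilde G=G(Y)+\tau\eta,\qquad\eta\sim\mathcal N(0,I).
\end{equation}
Let $\W$ consist of the pilot outcomes, the $a_i$, and $\tilde G$.

Let $s_i(y)$ and $-H_i(y)$ be the gradient and Hessian of $\hat\LL_i(y,\cdot)$ at $a_i$. Put $\Omega_i(y)=H_i(y)^{-1}$ if $H_i(y)\succeq2\sigma^2I$, and $\Omega_i(y)=0$ otherwise. Define
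\[
\Pi_i(y)=\det H_i(y)^{1/2}\exp\Big\{-\tfrac12s_i(y)'\big(\sigma^{-2}I-\Omega_i(y)\big)s_i(y)\Big\}\prod_tf(y_{it}\mid\hat Z_{it}).
\]
The \emph{conditional bootstrap} $Q(\cdot\mid\W)$ keeps the pilot outcomes and draws the others from the density proportional to
\begin{equation}\label{eq:Q}
\exp\Big\{-\frac{\|\tilde G-G(y)\|^2}{2\tau^2}\Big\}\prod_{i>N_0}\Pi_i(y).
\end{equation}
This is a parametric bootstrap, reweighted toward panels with nearly the same fit as the data.

Let $Y^{*1},\dots,Y^{*B}$ be independent draws from $Q(\cdot\mid\W)$. A statistic $S$ is any measurable real function of the panel, and it may depend on the regressors. With $U$ uniform on $[0,1]$ to break ties, its $p$-value is
\begin{equation}\label{eq:p}
p_S=\frac{\#\{b:S(Y^{*b})>S(Y)\}+U\big(1+\#\{b:S(Y^{*b})=S(Y)\}\big)}{B+1}.
\end{equation}
We measure validity by the largest size distortion over all statistics and levels:
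\[
\mathcal D=\sup_S\sup_{0\le u\le1}\big|\PP(p_S\le u)-u\big| .
\]

The logit model shows informally why the method works and where it stops working. Ignoring the rotation of the factors,
\[
\alpha_{i0}'\gamma_{t0}=\alpha_{i0}'\hat\gamma_t+a_i'(\gamma_{t0}-\hat\gamma_t)+(\alpha_{i0}-a_i)'(\gamma_{t0}-\hat\gamma_t).
\]
Conditioning on $\sum_t\hat\gamma_tY_{it}$ removes the first term, and conditioning on $\sum_ia_iY_{it}$ removes the second. The third term is of order $1/T$ in each cell. Its sum of squares is of order one when $n\asymp T$, so a statistic aimed at it can detect it. If $\pi_i$ is nearly flat on the scale $T^{-1/2}$, however, then $\alpha_{i0}-a_i$ has conditional mean close to zero given the data. No statistic can then be aimed at the third term.

\section{Asymptotic theory}

All limits are taken as $T\to\infty$, along any sequence of models that satisfies the following assumptions with the same $f$ and $M$.

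\begin{assumption}[Smooth and concave loglikelihood]\label{as:f}
The density $f(y\mid z)$ is positive and infinitely differentiable in $z\in\R$. For $z$ in any compact set, and uniformly in $y$, each $\ell_k(y,z)$ with $k\ge2$ is bounded and $-\ell_2(y,z)$ is bounded away from zero.
\end{assumption}

The logit, probit and Poisson models satisfy Assumption~\ref{as:f}, as does the normal model with known variance.

\begin{assumption}[Sampling]\label{as:s}
The loadings are independent across $i$. Given the loadings, the outcomes are independent and follow \eqref{eq:model}. The norms of $O_{it}$, $X_{it}$, $\beta_0$, $\alpha_{i0}$ and $\gamma_{t0}$ are at most $M$.
\end{assumption}

\begin{assumption}[Strong factors and sample sizes]\label{as:strong}
The smallest eigenvalues of $T^{-1}\sum_t\gamma_{t0}\gamma_{t0}'$ and $N_0^{-1}\sum_{i\le N_0}\alpha_{i0}\alpha_{i0}'$ are at least $1/M$ with probability approaching one (wpa1). Moreover, $N_0\ge T/M$ and $1\le n\le T^2$.
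\end{assumption}

The bootstrap uses the true $d$, for which a consistent estimate from the pilot units can be substituted. The statistic $S$ may use any number of factors.

\begin{assumption}[Slopes not under test]\label{as:b}
$\hat\beta-\beta_0=O_p(1/T)$.
\end{assumption}

Assumption~\ref{as:b} is void if the null hypothesis fixes all slopes. Otherwise the MLE satisfies it when $N_0\asymp T$, under the conditions of \citet{CFW2021}. Nothing beyond boundedness is required of the regressors under test.

\begin{theorem}[Validity for every statistic]\label{thm:main}
Suppose Assumptions \ref{as:f}--\ref{as:b} hold and $1\le\sigma=o(\sqrt T)$. Let $\epsilon_{NT}=\tau+\sigma\sqrt{nJ}/T$. Then
\[
\big\|\PP(Y\in\cdot\mid\W)-Q(\cdot\mid\W)\big\|_{\mathrm{TV}}=O_p(\epsilon_{NT}).
\]
If $\epsilon_{NT}\to0$, then $\mathcal D\to0$, uniformly in $B\ge1$.
\end{theorem}

With $\sigma=1$ and $\tau\to0$, the theorem gives $\mathcal D\to0$ in each of three cases:
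\begin{itemize}
\item[(i)] $n=O(T)$ and $\I=o(T)$;
\item[(ii)] $n=o(T^2)$ and $\I=O(1)$;
\item[(iii)] $n=o(T)$, with no condition on $\I$, and so also for nonrandom loadings.
\end{itemize}
In these cases, confidence sets obtained by inverting \eqref{eq:p} have asymptotically exact coverage, whichever estimator is used as the statistic.

Returning copies of the data would be valid too, but useless. The next result shows that the conditional bootstrap does not do this. Let $d_H(y,y^*)$ be the number of cells in which two panels differ.

\begin{proposition}[The bootstrap changes the data]\label{prop:ham}
Suppose Assumptions \ref{as:f}--\ref{as:b} hold, the outcomes are binary, $1\le\sigma\le\sqrt T$, $1/T\le\tau\le1$ and $n/\log T\to\infty$. Then there is $c>0$, depending only on $f$ and $M$, such that $d_H(Y,Y^{*1})\ge cnT$ wpa1.
\end{proposition}

For canonical links we can say much more. Put $\omega_{it}=\omega(Z_{it})$ and consider statistics of the form
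\begin{equation}\label{eq:lin}
S(Y)=\overline B_{NT}+L+o_p(1),\qquad L=\frac1{\sqrt{nT}}\sum_{i>N_0}\sum_tc_{it}\,\ell_1(Y_{it},Z_{it}).
\end{equation}
Here $\overline B_{NT}$ is any nonrandom sequence, and the $c_{it}$ are uniformly bounded and may depend on the loadings. They must be orthogonal to the nuisance scores: for all $i>N_0$ and all $t$,
\begin{equation}\label{eq:orth}
\sum_t\omega_{it}c_{it}\gamma_{t0}=0,\qquad\sum_{i>N_0}\omega_{it}c_{it}\alpha_{i0}=0,\qquad\sum_{i>N_0}\sum_t\omega_{it}c_{it}X_{it}=0 .
\end{equation}
Let $v_{NT}=(nT)^{-1}\sum_{i>N_0}\sum_t\omega_{it}c_{it}^2$.

\begin{theorem}[Bootstrap consistency]\label{thm:power}
Suppose Assumptions \ref{as:f}--\ref{as:b} hold, $f(y\mid z)=\exp\{yz-\psi(z)\}$, $n\asymp T$ and $\I=O(1)$. There is a sequence $\eta_T\to0$ with the following property. If $\sigma^2/T$ and $\tau$ tend to zero and are at least $\eta_T$, then
\[
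\sup_x\big|Q(S\le x\mid\W)-\PP(S(Y)\le x)\big|\to_p0
\]
for every statistic that satisfies \eqref{eq:lin} and \eqref{eq:orth} with $v_{NT}\to_pv$ for a constant $v>0$.
\end{theorem}

The sequence $\eta_T$ does not depend on the statistic, but the proof gives no explicit rate for it.

The theorem implies that the bootstrap critical values approach those of $\mathcal N(\overline B_{NT},v)$ as $B\to\infty$. This remains true under contiguous alternatives. The test therefore has the local power of the infeasible test that knows the bias and the variance.

The leading example is the centered and scaled MLE of a tested slope, computed on the resampled units. Under the conditions of \citet{CFW2021}, with nonrandom limits for its bias and variance, it has the form \eqref{eq:lin}. The $c_{it}$ are then proportional to the residuals from the $\omega_{it}$-weighted projection of the tested regressor on $X$ and on all arrays $h_i'\gamma_{t0}+\alpha_{i0}'g_t$. Conditions \eqref{eq:orth} are the normal equations of this projection.\footnote{These residuals are bounded. Under the normalization $\sum_tg_t\gamma_{t0}'=0$, strong factors and nonsingular information bound the coefficient on $X$ and the mean squares of $h_i$ and $g_t$. The normal equations then bound each $h_i$ and $g_t$.}

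We now show that the condition on the loadings is needed by every method. Consider the logit model with one factor, a given bounded offset and no unknown slopes. Let $\mathcal P(\bar\I)$ be the class of such models with factors and loadings in $[1,2]$ and $\I\le\bar\I$. Let $\mathcal P_{\rm fix}\subset\mathcal P(\infty)$ be the class with nonrandom loadings.

A \emph{resampling scheme} is any randomized rule that maps $Y$ to binary panels $Y^{*1},\dots,Y^{*B}$ with a common conditional distribution given $Y$. Its $p$-values and distortion $\mathcal D$ are defined as in Section~\ref{sec:boot}.

\begin{theorem}[Impossibility]\label{thm:imp}
Let $N\asymp T$ and $\iota,\rho>0$. Let $\mathcal P$ be $\mathcal P(\iota T)$ or $\mathcal P_{\rm fix}$. There is $c>0$ such that the following holds for all large $T$. Suppose that a resampling scheme satisfies $\PP(d_H(Y,Y^{*1})\ge\rho NT)\ge1/2$ under every model in $\mathcal P$. Then there are a model in $\mathcal P$, a statistic $S$ and a level $u$ such that
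\[
\PP(p_S\le u)\ge u+c .
\]
\end{theorem}

Say that a sequence of schemes is \emph{universal} on a class if $\mathcal D\to0$ uniformly on the class. Say that it \emph{changes a share} $\rho_T$ if $d_H(Y,Y^{*1})\ge\rho_TNT$ wpa1, uniformly on the class.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Consider the one-factor logit model with $N\asymp T$.
\begin{itemize}
\item[(i)] A universal scheme on $\mathcal P(\bar\I_T)$ that changes some fixed positive share exists if and only if $\bar\I_T=o(T)$.
\item[(ii)] A universal scheme on $\mathcal P_{\rm fix}$ that changes a share $\rho_T$ exists if and only if $\rho_T\to0$.
\end{itemize}
\end{corollary}

The statistic in Theorem~\ref{thm:imp} is chosen to expose the scheme. The theorem therefore does not conflict with the validity of the parametric bootstrap for the MLE. It shows that, with nonrandom effects, any proof of such validity must use something specific about the statistic.

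\section{Implementation}

The density \eqref{eq:Q} is explicit up to a constant, so it can be sampled by a Metropolis--Hastings algorithm. In the logit and Poisson models, $H_i$, $\Omega_i$ and the second block of $G$ do not depend on $y$. The bootstrap density is then the fitted model multiplied by Gaussian weights on weighted row totals, column totals and regressor totals.

Validity does not require the chain to mix. Take any Markov kernel that depends on the data only through $\W$ and is reversible for $Q(\cdot\mid\W)$. Following \citet{BesagClifford1989}, run it for a fixed number of steps from $Y$. From the endpoint, make $B$ independent runs of the same length. If $Y$ has distribution $Q(\cdot\mid\W)$, then $Y$ and the $B$ final panels are exchangeable. This is all that the proof of $\mathcal D\to0$ uses. In contrast, Proposition~\ref{prop:ham} and Theorem~\ref{thm:power} concern exact draws, and we do not bound the mixing time.

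Global maximization of \eqref{eq:pilot} is not essential either. The proofs only use that the first-step loadings and factors are bounded, and that their products estimate $\alpha_{i0}'\gamma_{t0}$ with mean squared error $O_p(1/T)$.

\begin{algorithm}[H]
\caption{Conditional bootstrap test with a statistic $S$}
\begin{algorithmic}[1]
\State Put the slopes under test in the offset and set aside $N_0$ pilot units.
\State Compute $\hat\beta$ and the factors \eqref{eq:onestep} from the pilot units.
\State Compute the perturbed loadings \eqref{eq:a} and the perturbed statistics \eqref{eq:G}.
\For{$b=1,\dots,B$}
\State Draw $Y^{*b}$ from \eqref{eq:Q}, exactly or as described above, and compute $S(Y^{*b})$.
\EndFor
\State Reject at level $u$ if the $p$-value \eqref{eq:p} is at most $u$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

In nonlinear panels with strong factors and sufficiently diffuse loadings, one conditional bootstrap calibrates every test statistic. A new estimator or specification test then needs no new distribution theory to control its size. In the one-factor logit model with $N\asymp T$, Fisher information $o(T)$ is exactly what this requires. For canonical links, bounded information and $N\asymp T$, the method can be tuned to lose no local power on the resampled units. The mixing time of the sampler, efficiency under non-canonical links, and dynamic models remain open.

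\appendix
\section*{Appendix}

Appendix~\ref{app:A} proves the results of the main text from three lemmas. Appendix~\ref{app:B} contains two of them: Lemma~\ref{lem:pilot} on the preliminary estimator, and Lemma~\ref{lem:row}, which approximates the distribution of a single unit. Appendix~\ref{app:C} contains the conditional central limit theorem, Lemma~\ref{lem:clt}.

The letters $c$ and $C$ denote positive constants that do not depend on $i$, $t$ or the sample sizes. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $E_{it}=\ell_1(Y_{it},Z_{it})$, $\mu_{it}=O_{it}+X_{it}'\beta_0$ and $b=\beta_0-\hat\beta$. Three facts are used repeatedly.
\begin{itemize}
\item[(F1)] For $z$ in a compact set and $|h|\le1$, Assumption~\ref{as:f} gives
\[
e^{h\ell_1(y,z)-Ch^2}\le f(y\mid z+h)/f(y\mid z)\le e^{h\ell_1(y,z)}.
\]
The first inequality implies $\E_ze^{h\ell_1(Y,z)}\le e^{Ch^2}$, so scores have mean zero and bounded moments of all orders. The second permits differentiation under the integral sign. Hence $\E_z\ell_k(Y,z')$ is smooth in $(z,z')$ for $k\ge1$, and $\omega$ is smooth.
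\item[(F2)] Let $h_j(u)$ be independent, centered, smooth random functions on a fixed Euclidean ball. Suppose $\E(\|h_j(u)\|+\|\nabla h_j(u)\|)^k\le C_kb_j^k$ for all $u$ and $k$. Then $\E\sup_u\|\sum_jh_j(u)\|^k\le C_k'(\sum_jb_j^2)^{k/2}$. This follows from Morrey's inequality, for $k$ larger than the dimension, and the Marcinkiewicz--Zygmund inequality.
\item[(F3)] An $N_0\times T$ matrix with independent centered entries and bounded fourth moments has expected operator norm at most $C(\sqrt{N_0}+\sqrt T)$ \citep{Latala2005}.
\end{itemize}

\section{Proofs of the main results}\label{app:A}

We use the event $\mathcal E_K$, the ball $\BB$ and the vector $\vartheta$ of Appendix~\ref{app:B}. The event and the vector are determined by the outcomes and loadings of the pilot units. By Lemma~\ref{lem:pilot}, $\liminf_T\PP(\mathcal E_K)\to1$ as $K\to\infty$. Whenever we condition on pilot units in $\mathcal E_K$, constants may depend on $K$.

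\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on pilot units in $\mathcal E_K$. The pairs $(Y_i,a_i)$, $i>N_0$, are then independent. Define a reference distribution $\tilde\PP$ by drawing these pairs independently from the densities $q_i$ of Lemma~\ref{lem:row}, and then drawing $\tilde G\sim\mathcal N(G(Y)+\tau^2\vartheta,\tau^2I)$.

Squared Hellinger distance is subadditive over products. The shift in the mean of $\tilde G$ costs at most $\tau\|\vartheta\|$ in total variation, and $\|\vartheta\|\le C$. Hence
\[
\|\PP-\tilde\PP\|_{\rm TV}\le\Big(C\frac{\sigma^2J}{T^2}\sum_{i>N_0}\Theta_i^8\Big)^{1/2}+\tau\|\vartheta\|\le C\epsilon_{NT}.
\]
As a function of $y$, the density of $\tilde\PP$ is proportional to
\[
\exp\Big\{\vartheta'G(y)-\frac{\|\tilde G-G(y)-\tau^2\vartheta\|^2}{2\tau^2}\Big\}\prod_{i>N_0}\Pi_i(y).
\]
The exponent equals $-\|\tilde G-G(y)\|^2/(2\tau^2)+\vartheta'\tilde G-\tau^2\|\vartheta\|^2/2$. So under $\tilde\PP$ the conditional distribution of $Y$ given $\W$ is exactly $Q(\cdot\mid\W)$. The triangle inequality now gives
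\[
\E\big\|\PP(Y\in\cdot\mid\W)-Q(\cdot\mid\W)\big\|_{\rm TV}\le2\|\PP-\tilde\PP\|_{\rm TV}\le C\epsilon_{NT},
\]
conditionally on the pilot units. The first claim follows from Markov's inequality on letting $K\to\infty$.

If $Y$ were drawn from $Q(\cdot\mid\W)$, it would be exchangeable with the bootstrap panels, and every $p_S$ would be uniform. Thus $\mathcal D$ is at most the unconditional expectation of the total variation distance above. This distance is bounded by one and is $o_p(1)$ if $\epsilon_{NT}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ham}]
Condition on all loadings and on pilot units in $\mathcal E_K$. Let $\mathbb K$ be the set on which every $a_i$ lies in $\BB$ and every coordinate of $\tilde G$ is at most $T^4$ in absolute value. By \eqref{eq:loc}, it has probability approaching one.

On $\mathbb K$, the density of $a_i$ given $Y$ is at most $CT^d$; see \eqref{eq:pdens}. The volume of $\mathbb K$ and the density of $((a_i)_i,\tilde G)$ given $Y$ on $\mathbb K$ are therefore at most $T^{C(n+T)}$. Since $Y^{*1}$ depends on $Y$ only through $\W$,
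\[
\PP(d_H(Y,Y^{*1})<cnT)\le o(1)+T^{C(n+T)}\sup_{y^*}\PP(d_H(Y,y^*)<cnT).
\]
Choose $c$ so that all success probabilities lie in $[2c,1-2c]$. By Hoeffding's inequality the supremum is at most $e^{-2c^2nT}$. The result follows because $(n+T)\log T=o(nT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By a diagonal argument, there is $\eta_T\to0$, with $\eta_T\ge1/T$, such that Lemma~\ref{lem:clt} holds with $\epsilon$ replaced by $\eta_T$. After rescaling $S$, we may assume $|c_{it}|\le1$. The lemma, \eqref{eq:lin} and $v_{NT}\to_pv$ give
\[
\E[\phi(S(Y)-\overline B_{NT})\mid\W]\to_p\E\phi(\mathcal N(0,v))
\]
for every bounded $\phi$ with three bounded derivatives. So the conditional distribution function of $S(Y)-\overline B_{NT}$ converges uniformly, in probability, to that of $\mathcal N(0,v)$. The unconditional one has the same limit. Since $\epsilon_{NT}=O(\tau+\sigma/\sqrt T)\to0$, Theorem~\ref{thm:main} lets us replace the conditional distribution by $Q(\cdot\mid\W)$.
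\end{proof}

The proof of Theorem~\ref{thm:imp} needs an elementary inequality.

\begin{lemma}\label{lem:signs}
Let $\epsilon_j$ be independent random signs and let $x_0,x_1,\dots$ be finitely many vectors. Suppose that $\PP(\epsilon_j=1)\in[p_0,1-p_0]$ for all $j$ in a set $\mathcal J$. Then, for an absolute constant $c$,
\[
\E\min\Big(\Big\|x_0+\sum_j\epsilon_jx_j\Big\|^2,1\Big)\ge cp_0\min\Big(\sum_{j\in\mathcal J}\|x_j\|^2,1\Big).
\]
\end{lemma}

\begin{proof}
Let $\tilde\epsilon$ be an independent copy of $\epsilon$. The left side is at least $\frac14\E\min(\|\sum_j(\epsilon_j-\tilde\epsilon_j)x_j\|^2,1)$. Given $\mathcal K=\{j:\epsilon_j\ne\tilde\epsilon_j\}$, the sum has independent symmetric signs. The fourth moment of its norm is then at most three times the squared second moment. Write $m(\mathcal K)=\sum_{j\in\mathcal K}\|x_j\|^2$. By the Paley--Zygmund inequality, the conditional expectation is at least
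\[
c\min(m(\mathcal K),1)\ge c\,\frac{m(\mathcal K\cap\mathcal J)}{m(\mathcal J)}\min(m(\mathcal J),1).
\]
Finally, $\PP(j\in\mathcal K)\ge p_0$ for $j\in\mathcal J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
\emph{Step 1: a hypercube of models.} For a vector of signs $\theta=(\epsilon_1,\dots,\epsilon_N,\epsilon_1',\dots,\epsilon_T')$, set
\[
\alpha_{i0}=\tfrac32+h(2\epsilon_i+U_i),\qquad\gamma_{t0}=\tfrac32+\epsilon_t'/\sqrt N,\qquad h=h_0/\sqrt T.
\]
For $\mathcal P_{\rm fix}$, take $U_i=0$ and $h_0=1$. For $\mathcal P(\iota T)$, draw the $U_i$ independently from a density on $[-1,1]$ with finite Fisher information $\I_U$, and take $h_0^2=\I_U/\iota$. These models lie in $\mathcal P$ for large $T$. Draw $\theta$ uniformly, then $Y$, and then $Y^*=Y^{*1}$. Given $Y$, the panel $Y^*$ is independent of $\theta$ and of the loadings.

\emph{Step 2: the statistic.} Let $p(\theta\mid y)$ be the posterior probability of $\theta$. Let $g(y)$ be independent standard Gumbel variables, one for each binary panel $y$. Put
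\[
S_\theta(y)=\log p(\theta\mid y)+g(y),\qquad\lambda=\log\frac{p(\theta\mid Y)}{p(\theta\mid Y^*)}.
\]
The difference of two independent Gumbel variables is logistic. Hence the sign of $S_\theta(Y)-S_\theta(Y^*)$ has expectation $\E\tanh(\lambda/2)$. Given $(Y,Y^*)$, the vector $\theta$ has distribution $p(\cdot\mid Y)$, so $\E e^{-\lambda}=1$. Therefore
\begin{equation}\label{eq:tanh}
\E\tanh\frac\lambda2=\E\Big[\tanh\frac\lambda2+\frac{e^{-\lambda}-1}2\Big]=\E\frac{(1-e^{-\lambda})^2}{2(1+e^{-\lambda})}\ge c\,\E\min(\lambda^2,1).
\end{equation}

\emph{Step 3: most signs remain uncertain.} Let $\bar p_{it}$ be the success probability at the index $O_{it}+9/4$. The true index is within $C/\sqrt T$ of this value. Define
\[
\mathcal J=\Big\{i:\Big|\sum_t(Y_{it}-\bar p_{it})\Big|\le C_1\sqrt T\Big\},\qquad
\mathcal J'=\Big\{t:\Big|\sum_i(Y_{it}-\bar p_{it})\Big|\le C_1\sqrt T\Big\}.
\]
Each of these sums has second moment $O(T)$. For large $C_1$, with probability at least $3/4$, at most $\rho NT/2$ cells lie outside $\mathcal J\times\mathcal J'$. With $D=Y-Y^*$, it follows that
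\begin{equation}\label{eq:many}
\PP\Big(\sum_{i\in\mathcal J}\sum_{t\in\mathcal J'}D_{it}^2\ge\rho NT/2\Big)\ge\tfrac14 .
\end{equation}
For $i\in\mathcal J$, the derivative of the unit's loglikelihood in its loading is $O(\sqrt T)$ on $[\frac32-3h,\frac32+3h]$, for every factor vector $\gamma_0$ in the hypercube. So, given $(Y,Y^*,\gamma_0)$, the $\epsilon_i$ are independent, and those with $i\in\mathcal J$ have odds bounded away from zero and infinity. In the same way, given $(Y,Y^*,\alpha_0)$, the $\epsilon_t'$ are independent, with bounded odds for $t\in\mathcal J'$.

\emph{Step 4: two applications of Lemma~\ref{lem:signs}.} Given $\epsilon_i$ and $\gamma_0$, the probability of the row $y_i$ is $\exp(\sum_tO_{it}y_{it})\,M_{i,\epsilon_i}(\gamma_0'y_i)$. Here $M_{i,\pm}$ is the Laplace transform of a positive measure on $[\frac32\pm2h-h,\frac32\pm2h+h]$. Its logarithmic derivative lies in that interval. Thus $\log M_{i,+}-\log M_{i,-}$ has derivative at least $2h$.

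Given $(Y,Y^*,\gamma_0)$, we can therefore write $\lambda=x_0+\sum_i\epsilon_ix_i$ with $|x_i|\ge h|(D\gamma_0)_i|$. Let $D_{\mathcal J}$ consist of the rows of $D$ in $\mathcal J$. Lemma~\ref{lem:signs} gives
\[
\E\min(\lambda^2,1)\ge c\,\E\min(\|D_{\mathcal J}\gamma_0\|^2/T,1).
\]
The vector $D_{\mathcal J}\gamma_0/\sqrt T$ is affine in the $\epsilon_t'$. Apply the lemma again, now given $(Y,Y^*,\alpha_0)$, and use \eqref{eq:many}:
\[
\E\min(\lambda^2,1)\ge c\,\E\Big[\frac1{NT}\sum_{i\in\mathcal J}\sum_{t\in\mathcal J'}D_{it}^2\Big]\ge c\rho/8 .
\]

By \eqref{eq:tanh}, there are values of $\theta$ and $g$ such that, under model $\theta$, the statistic $S=S_\theta$ satisfies $\PP(S(Y)>S(Y^*))-\PP(S(Y)<S(Y^*))\ge c'$ for a constant $c'>0$. From \eqref{eq:p},
\[
\int_0^1\{\PP(p_S\le u)-u\}\,du=\tfrac12-\E p_S\ge\frac{Bc'}{2(B+1)}\ge\frac{c'}4 .
\]
The integrand is therefore at least $c'/4$ for some $u$.
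\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Necessity in both parts is Theorem~\ref{thm:imp}, applied along a subsequence. For sufficiency, use the conditional bootstrap with $\sigma=1$ and $\tau=1/T$. In (i) take $n=\lfloor N/2\rfloor$. In (ii) take $n=\lceil\max(\sqrt{\rho_T}N,\sqrt T)\rceil=o(T)$. Theorem~\ref{thm:main} and Proposition~\ref{prop:ham} hold along every sequence of models in the class, and hence uniformly.
\end{proof}

\section{Approximate sufficiency}\label{app:B}

\subsection{Notation}

Let $\tilde\Sigma=N_0^{-1}\sum_{i\le N_0}\tilde\alpha_i\tilde\alpha_i'$ and $A=\tilde\Sigma^{-1}N_0^{-1}\sum_{i\le N_0}\tilde\alpha_i\alpha_{i0}'$. We use the rotated parameters and errors
\[
\gamma_t=A\gamma_{t0},\qquad\alpha_i=(A')^{-1}\alpha_{i0},\qquad\delta_t=\gamma_t-\hat\gamma_t .
\]
Let $C_0$ be the constant in Lemma~\ref{lem:pilot}, and let $\BB$ be the closed ball of radius $C_0M+1$ in $\R^d$. For $i>N_0$, put
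\[
\LL_i(u)=\sum_t\ell(y_{it},\mu_{it}+u'\gamma_t),\qquad e_i(u)=\nabla\LL_i(u)-\nabla\hat\LL_i(u),
\]
where the argument $y$ is suppressed. Let $\E_\alpha$ denote expectation over a row with density $\exp\LL_i(\alpha)$, with the pilot units held fixed. Define
\[
\Theta_i=1+\sup_{\alpha,u\in\BB}\big(\|\E_\alpha e_i(u)\|+\|\E_\alpha\nabla e_i(u)\|\big).
\]
Let $\mathcal E_K$ be the event on which
\[
\|A\|+\|A^{-1}\|\le C_0,\qquad T\|b\|\le K,\qquad T^2\sum_t\|\delta_t\|^6\le K,\qquad\frac1n\sum_{i>N_0}\Theta_i^{100}\le K .
\]
Finally, let $\vartheta$ stack $(\delta_t)_t$, $(\frac12\sqrt T\operatorname{vec}(\delta_t\delta_t'))_t$ and $Tb$. On $\mathcal E_K$, H\"older's inequality gives $\|\vartheta\|\le C$, and $n\le T^2$ gives $\max_i\Theta_i\le CT^{1/50}$.

\subsection{The preliminary estimator}

\begin{lemma}\label{lem:pilot}
Under Assumptions \ref{as:f}--\ref{as:b}, there is a constant $C_0$ such that $\|A\|+\|A^{-1}\|\le C_0$ wpa1. Moreover, $T^2\sum_t\|\delta_t\|^6=O_p(1)$ and $n^{-1}\sum_{i>N_0}\Theta_i^{100}=O_p(1)$.
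\end{lemma}

\begin{proof}
Condition on the pilot loadings. In Steps 1--3, sums over $i$ run over the pilot units.

\emph{Step 1: the loadings.} Let $\Delta^0$ be the error in the first-step estimate of the matrix $(\alpha_{i0}'\gamma_{t0})$. It has rank at most $2d$. Compare \eqref{eq:pilot} at its maximizer and at the true effects. Strong concavity gives
\[
c\|\Delta^0\|^2\le\big(\sqrt{2d}\,\|E\|_{\rm op}+C\sqrt{N_0T}\|b\|\big)\|\Delta^0\|,
\]
so $\|\Delta^0\|^2=O_p(N_0)$ by (F3). The $d$th singular value of the fitted matrix is then at least $c\sqrt{N_0T}$ wpa1. Since the fitted factors are bounded, $\tilde\Sigma\succeq cI$ wpa1, and so $A$ is bounded.

Let $u_i=\alpha_{i0}-A'\tilde\alpha_i$ be the residuals from regressing $\alpha_{i0}$ on $\tilde\alpha_i$. The matrix $(u_i'\gamma_{t0})$ is a projection of $-\Delta^0$, so $\sum_i\|u_i\|^2=O_p(N_0/T)$. Thus $A'\tilde\Sigma A=N_0^{-1}\sum_i\alpha_{i0}\alpha_{i0}'+o_p(1)$, and $A^{-1}$ is bounded too.

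\emph{Step 2: the refitted factors.} The variables
\[
\Xi_t=1+\sqrt T\Big\|\frac1{N_0}\sum_i\alpha_{i0}E_{it}\Big\|+\Big(\frac1{N_0}\sum_iE_{it}^2\Big)^{1/2}
\]
have bounded moments of all orders. Below, $O_p$ factors do not depend on $t$. We have $\hat\mu_{it}+\tilde\alpha_i'\gamma_t-Z_{it}=-u_i'\gamma_{t0}-X_{it}'b$ and $\tilde\alpha_i=(A')^{-1}(\alpha_{i0}-u_i)$. By the Cauchy--Schwarz inequality, the average score of period $t$ at $\gamma_t$ is therefore $O_p(T^{-1/2})\Xi_t$. The objective is concave, and strongly so near $\gamma_t$. Hence $\|\tilde\gamma_t-\gamma_t\|\le O_p(T^{-1/2})\Xi_t$.

The matrix with entries
\[
\Delta_{it}=\tilde\alpha_i'\tilde\gamma_t-\alpha_{i0}'\gamma_{t0}=\tilde\alpha_i'(\tilde\gamma_t-\gamma_t)-u_i'\gamma_{t0}
\]
thus has bounded entries wpa1 and rank at most $2d$. It satisfies $N_0^{-1}\sum_i\Delta_{it}^2\le O_p(T^{-1})\Xi_t^2$, and so $\|\Delta\|^2=O_p(N_0)$.

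\emph{Step 3: the scoring step.} Let $g_{it}$ and $\dot g_{it}$ be the value and derivative of $\ell_1(Y_{it},z)/\omega(z)$ at $Z_{it}$. Then $\E g_{it}=0$ and $\E\dot g_{it}=-1$. Also, $\tilde\Sigma^{-1}N_0^{-1}\sum_i\tilde\alpha_i\Delta_{it}=\tilde\gamma_t-\gamma_t$. A Taylor expansion of \eqref{eq:onestep} gives
\begin{equation}\label{eq:delta}
-\delta_t=\tilde\Sigma^{-1}\{(A')^{-1}\zeta_t+r_t\},\qquad\zeta_t=\frac1{N_0}\sum_i\alpha_{i0}g_{it},
\end{equation}
where
\[
r_t=\frac1{N_0}\sum_i\Big[-(A')^{-1}u_ig_{it}+\tilde\alpha_i(\dot g_{it}+1)\Delta_{it}+O\big((1+|E_{it}|)(\Delta_{it}^2+\|b\|)\big)\Big].
\]
By the Cauchy--Schwarz inequality, $\|r_t\|\le O_p(T^{-1/2})\Xi_t^2$. Since $\E\|\zeta_t\|^6\le CT^{-3}$, the bound on $\sum_t\|\delta_t\|^6$ follows.

We claim that $\sum_t\|r_t\|=O_p(1)$. For each coordinate of the first two terms, write the sum of absolute values over $t$ as a sum with signs. For the first term, this is $N_0^{-1}$ times the inner product of $(g_{it})$ with a rank-one matrix of norm $O_p(\sqrt{N_0})$. For the second, it is $N_0^{-1}$ times the inner product of $(\dot g_{it}+1)$ with a matrix of rank at most $2d$ and norm $O_p(\sqrt{N_0})$. Both are $O_p(1)$ by (F3).

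For the last term, write $|E_{it}|$ as its mean plus a centered variable. The matrix $(\Delta_{it}^2)$ has rank at most $4d^2$ and norm $O_p(\sqrt{N_0})$, so (F3) gives $\sum_{i,t}(1+|E_{it}|)\Delta_{it}^2=O_p(N_0)$. Finally, $\|b\|\sum_{i,t}(1+|E_{it}|)=O_p(N_0)$. This proves the claim.

\emph{Step 4: the bound on $\Theta_i$.} Expand $\E_\alpha e_i(u)$ and $\E_\alpha\nabla e_i(u)$ to first order in the $\delta_t$. Each coordinate equals
\[
\sum_tF_{it}(\alpha,u,A)'\delta_t+O\Big(\sum_t\|\delta_t\|^2+T\|b\|\Big),
\]
where, by (F1), the $F_{it}$ are nonrandom functions that are bounded together with their derivatives on bounded sets. By \eqref{eq:delta},
\[
\Theta_i\le O_p(1)+C\sup\Big\|\sum_tF_{it}\zeta_t'\Big\|,
\]
with an $O_p(1)$ term common to all $i$. The supremum is over the coordinates and over $(\alpha,u,A)$ in a fixed ball. The $\zeta_t$ are independent, centered and of order $N_0^{-1/2}$. By (F2), the supremum has bounded moments of all orders.
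\end{proof}

\subsection{The distribution of one unit}

In the next lemma, $\Pi_i$ and $G_i$ are viewed as functions of the row $y$ and of the value $a$ of $a_i$.

\begin{lemma}\label{lem:row}
Let Assumptions \ref{as:f}--\ref{as:strong} hold and $1\le\sigma=o(\sqrt T)$. Condition on pilot units in $\mathcal E_K$. For large $T$ and every $i>N_0$, there is a probability density of the form
\[
q_i(y,a)=w_i(a)\,\Pi_i(y,a)\exp\{\vartheta'G_i(y,a)\}
\]
whose squared Hellinger distance from the distribution of $(Y_i,a_i)$ is at most $C\Theta_i^8\sigma^2J/T^2$.
\end{lemma}

\begin{proof}
Drop the index $i$. Let $\pi$ be the distribution of the rotated loading $\alpha$. Its Fisher information is at most $C\I$, and its support lies in $\BB$ at distance at least one from the boundary. On $\BB$, the Hessians of $-\LL$ and $-\hat\LL$ lie between $cTI$ and $CTI$, and their third derivatives are $O(T)$, uniformly in $y$.

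\emph{Step 1: localization.} Define $R$ by
\begin{equation}\label{eq:R}
\LL(a)=\hat\LL(a)+\vartheta'G_i(y,a)+R(a).
\end{equation}
The two indices differ by $a'\delta_t+X_t'b$. By Taylor's theorem, $R$ is a sum over $t$ of functions of $(y_t,a)$. These functions and their gradients are bounded on $\BB$ by $b_t=C(\|\delta_t\|^3+\|\delta_t\|/T+T^{-2})$. On $\mathcal E_K$ we have $\sum_tb_t^2\le C/T^2$, and hence $|R|\le\sum_tb_t\le CT^{-1/2}$.

Let $F(u)$ stack $T^{-1/2}\nabla^k\LL(u)$ for $k=1,2,3$, together with $e(u)$, $\nabla e(u)$ and $TR(u)$. Define
\[
\Lambda(y,\alpha)=\Theta+\sup_{u\in\BB}\|F(u)-\E_\alpha F(u)\| .
\]
By (F2), $\E_\alpha\{\Lambda(Y,\alpha)-\Theta\}^k\le C_k$ for all $k$ and $\alpha\in\BB$. By (F1) and the definition of $\Theta$, for all $\alpha,a,u\in\BB$,
\begin{equation}\label{eq:Lam}
\|e(u)\|+\|\nabla e(u)\|\le2\Lambda(y,\alpha),\qquad\Lambda(y,a)\le C\{\Lambda(y,\alpha)+\sqrt T\|a-\alpha\|\}.
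\end{equation}

Now let $a$ be the perturbed loading \eqref{eq:a} and put $\varrho=\sqrt T\|a-\alpha\|$. Since $\E_\alpha\nabla\LL(\alpha)=0$, the gradient at $\alpha$ of the objective in \eqref{eq:a} is at most $C\sqrt T(\Lambda(Y,\alpha)+\|\xi\|)$. By concavity, $\varrho\le C(\Lambda(Y,\alpha)+\|\xi\|)$ whenever $a\in\BB$, and $a\in\BB$ whenever $\Lambda(Y,\alpha)+\|\xi\|\le T^{1/20}$. Hence, for every $k$ and uniformly in $\alpha$,
\begin{equation}\label{eq:loc}
\PP\big(\|a-\alpha\|>CT^{-9/20}\mid\alpha\big)=O(T^{-k}).
\end{equation}
This step has used only $\sigma\le\sqrt T$.

Write $\Lambda=\Lambda(y,a)$ and $V=\Lambda+\|\xi\|+\varrho$. For $a\in\BB$, the first-order condition is $s=-\sigma\xi$. Define
\[
\mathcal A=\{(y,a):a\in\BB,\ \Lambda+\|s\|/\sigma\le T^{1/10}\}.
\]
The bounds above show that $\PP(\mathcal A^c)=O(T^{-k})$ and $\E[1_{\mathcal A}V^k\mid\alpha]\le C_k\Theta^k$ for every $k$.

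\emph{Step 2: the two densities.} For $a\in\BB$, put $s^\circ=\nabla\LL(a)=s+e(a)$ and
\[
\Psi_1(x)=\LL(a)+x's^\circ-\LL(a+x),\qquad\Psi_0=\E_a\Psi_1,\qquad\Psi_\lambda=\Psi_0+\lambda(\Psi_1-\Psi_0).
\]
With $H_\lambda=\nabla^2\Psi_\lambda(0)$ for $0\le\lambda\le1$, define
\[
k_\lambda(x)=\det H_\lambda^{1/2}\exp\big\{\lambda x's^\circ-\Psi_\lambda(x)-\tfrac12\lambda^2s^{\circ\prime}H_\lambda^{-1}s^\circ\big\},\qquad m_\lambda=\int k_\lambda(\alpha-a)\,\pi(d\alpha).
\]
Note that $m_0$ depends on $a$ but not on $y$.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density. The change of variables $\sigma\xi=-\nabla\hat\LL(a)$ shows that the true density of $(Y,a)$, for $a\in\BB$, is
\begin{equation}\label{eq:pdens}
p=\varphi_\sigma(s)\det H\int e^{\LL(\alpha)}\pi(d\alpha)
=m_1\,\varphi_\sigma(s)\frac{\det H}{\det H_1^{1/2}}\exp\big\{\LL(a)+\tfrac12s^{\circ\prime}H_1^{-1}s^\circ\big\}.
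\end{equation}
Define
\[
q=1\{a\in\BB\}\,m_0\,\varphi_\sigma(s)\det H^{1/2}\exp\big\{\LL(a)+\tfrac12s'H^{-1}s-R(a)+\E_aR(a)\big\}.
\]
For large $T$ we have $H\succeq2\sigma^2I$ on $\BB$, so $\Omega=H^{-1}$. By \eqref{eq:R}, $q$ has the required form. Normalizing $q$ at most doubles its Hellinger distance from the true distribution, so it suffices to bound this distance for $q$ itself.

Since $m_0\le CT^{d/2}$, we have $q\le CT^d\exp\{\LL(a)-\|s\|^2/(4\sigma^2)\}$. The moment bounds for $\Lambda$ under $\E_a$ then show that $q$ gives mass $O(T^{-k})$ to $\mathcal A^c$ for every $k$. So only $\mathcal A$ matters. There, $q/p=e^rm_0/m_1$, where
\[
r=\tfrac12\log\frac{\det H_1}{\det H}+\tfrac12\big(s'H^{-1}s-s^{\circ\prime}H_1^{-1}s^\circ\big)-R(a)+\E_aR(a).
\]
By \eqref{eq:Lam}, $\|s^\circ-s\|+\|H_1-H\|\le2\Lambda$. Using $1\le\sigma\le\sqrt T$, we get $|r|\le C\sigma T^{-1}(\Lambda+\|\xi\|)^3$, which is at most one on $\mathcal A$. Therefore
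\begin{equation}\label{eq:hell}
\int_{\mathcal A}(\sqrt q-\sqrt p)^2\le C\frac{\sigma^2\Theta^6}{T^2}+C\,\E\Big[1_{\mathcal A}\frac{(\sqrt{m_1}-\sqrt{m_0})^2}{m_1}\Big].
\end{equation}

\emph{Step 3: the derivative of $m_\lambda$.} A dot denotes differentiation in $\lambda$. Put $\Upsilon_\lambda(x)=\Psi_\lambda(x)-\frac12x'H_\lambda x$. Then $k_\lambda e^{\Upsilon_\lambda}$ is $(2\pi)^{d/2}$ times the normal density with mean $\bar x_\lambda=\lambda H_\lambda^{-1}s^\circ$ and precision $H_\lambda$. Define
\[
v_\lambda(x)=\dot{\bar x}_\lambda-\tfrac12H_\lambda^{-1}\dot H_\lambda(x-\bar x_\lambda).
\]
Direct differentiation gives
\begin{equation}\label{eq:cont}
\dot k_\lambda=-\operatorname{div}(k_\lambda v_\lambda)-k_\lambda\big(v_\lambda'\nabla\Upsilon_\lambda+\dot\Upsilon_\lambda\big).
\end{equation}
Evaluate at $x=\alpha-a$, so that $\|x\|=\varrho/\sqrt T$. The definition of $\Lambda$ gives
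\[
\|\dot H_\lambda\|\le\sqrt T\Lambda,\qquad|\dot\Upsilon_\lambda|\le\Lambda\varrho^3/T,\qquad\|\nabla\Upsilon_\lambda\|\le C\varrho^2,\qquad\|\bar x_\lambda\|+\|\dot{\bar x}_\lambda\|\le C\sigma V/T .
\]
Consequently $\|v_\lambda\|\le C\sigma V^2/T$, $|\operatorname{div}v_\lambda|\le CV/\sqrt T$ and $\|\nabla\log k_\lambda\|\le C\sqrt TV^2$.

We can now write $\dot m_\lambda=\int\chi_\lambda k_\lambda\,d\pi$ in two ways. We can take $\chi_\lambda=\dot k_\lambda/k_\lambda$. Or, if $\I<\infty$, we can integrate the divergence in \eqref{eq:cont} by parts and take $\chi_\lambda=v_\lambda'\nabla\log\pi-v_\lambda'\nabla\Upsilon_\lambda-\dot\Upsilon_\lambda$. These choices give
\[
|\chi_\lambda|\le C\frac\sigma TV^4j(\alpha),\qquad\text{with } j(\alpha)=\sqrt T\ \text{ or }\ j(\alpha)=1+\|\nabla\log\pi(\alpha)\|,
\]
respectively. For the better of the two, $\E j(\alpha)^2\le CJ$.

\emph{Step 4: integration.} By the Cauchy--Schwarz inequality,
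\[
(\sqrt{m_1}-\sqrt{m_0})^2\le\int_0^1\frac{\dot m_\lambda^2}{4m_\lambda}\,d\lambda\le\int_0^1\!\!\int\chi_\lambda^2k_\lambda\,d\pi\,d\lambda .
\]
The conditional distribution of $\alpha$ given $(Y,a)$ is $k_1(\alpha-a)\pi(d\alpha)/m_1$. So the expectation in \eqref{eq:hell} is at most
\begin{equation}\label{eq:last}
C\frac{\sigma^2}{T^2}\int_0^1\E\Big[1_{\mathcal A}\,j(\alpha)^2V^8\,\frac{k_\lambda(\alpha-a)}{k_1(\alpha-a)}\Big]d\lambda .
\end{equation}
On $\mathcal A$ we have $\|s^\circ\|/\sqrt T=o(1)(1+\|\xi\|)$ and $|\Psi_1-\Psi_0|\le T^{-2/5}\varrho^2$. Hence
\[
\log(k_\lambda/k_1)\le C+o(1)(\varrho^2+\|\xi\|^2),
\]
where the $o(1)$ is nonrandom. On $\mathcal A$ we also have $\varrho\le C\sqrt T$ and $\varrho\le C(T^{-1/2}\|\nabla\LL(\alpha)\|+\|\xi\|+1)$. Chernoff's bound and (F1) then give $\PP(\mathcal A,\varrho>x\mid\alpha)\le Ce^{-cx^2}$ for all $x>0$. Thus $\E[1_{\mathcal A}(k_\lambda/k_1)^2\mid\alpha]\le C$ for large $T$.

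By the Cauchy--Schwarz inequality given $\alpha$, \eqref{eq:last} is at most $C\Theta^8\sigma^2J/T^2$.
\end{proof}

\section{A conditional central limit theorem}\label{app:C}

\begin{lemma}\label{lem:clt}
Let the assumptions of Theorem~\ref{thm:power} hold and fix $\epsilon\in(0,1)$. Let $\bar\phi$ be the integral of $\phi$ under $\mathcal N(0,v_{NT})$. Then
\[
\E\big|\E[\phi(L)\mid\W,\alpha_0]-\bar\phi\big|\to0 .
\]
The convergence is uniform over $\sigma^2/T\in[\epsilon,1]$, over $\tau\in[\epsilon,1]$, over arrays with $|c_{it}|\le1$ that satisfy \eqref{eq:orth}, and over functions $\phi$ that are bounded by one together with their first three derivatives.
\end{lemma}

\begin{proof}
We reveal more than $\W$, so that groups of periods become independent, and show that the extra information says little about $L$. Sums over $i$ run over the resampled units.

\emph{Step 1: the loadings are not close to a lattice.} Let $\nu_0$ be the normalized restriction of $\nu$ to a bounded interval on which it is nondegenerate, and let $\hat\nu_0$ be its characteristic function. Put
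\[
\chi(x)=1-|\hat\nu_0(x)|^2=\iint\{1-\cos x(y-y')\}\,\nu_0(dy)\nu_0(dy').
\]
Then $\chi(x)\le C\min(x^2,1)$ and $|\chi'(x)|\le C\min(|x|,1)$.

For $h\in\R^d$, let $x=\E(1-\cos h'\alpha_{i0})$. Integration by parts gives $\|h\|^2(1-x)^2\le\I\,\E\sin^2h'\alpha_{i0}\le2\I x$. Thus $x\ge c\min(\|h\|^2,1)$, and a bound of the same form holds for $\E\chi(h'\alpha_{i0})$.

The functions $\chi(h'\alpha_{i0})/\min(\|h\|^2,1)$ are bounded. For $\|h\|\le\log^2T$, they are Lipschitz in $(\|h\|,h/\|h\|)$ with constant $O(\log^2T)$. Hoeffding's inequality on a grid shows that, wpa1,
\begin{equation}\label{eq:cramer}
\frac1n\sum_i\chi(h'\alpha_{i0})\ge c\min(\|h\|^2,1)\qquad\text{for all }\|h\|\le\log^2T .
\end{equation}
Letting $h\to0$ shows that \eqref{eq:cramer} implies $n^{-1}\sum_i\alpha_{i0}\alpha_{i0}'\succeq cI$. From now on we condition on loadings that satisfy \eqref{eq:cramer} and on pilot units in $\mathcal E_K$.

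\emph{Step 2: groups of periods.} Fix an integer $m$. We let $T\to\infty$ first and $m\to\infty$ afterwards. Constants may depend on $\epsilon$ and $K$, but not on $m$ unless this is indicated. Partition the periods into groups $\mathcal T_j$ of sizes $m_j\in[m,2m)$ so that
\begin{equation}\label{eq:part}
\sum_{i,j}\Big\|\sum_{t\in\mathcal T_j}\omega_{it}c_{it}\hat\gamma_t\Big\|^2\le CnT .
\end{equation}
Such a partition exists. With $\gamma_t$ in place of $\hat\gamma_t$, a random partition satisfies the bound in expectation, by \eqref{eq:orth}. The errors $\delta_t$ add at most $Cmn$.

Under a canonical link, $a_i$ is a function of $\sum_t\hat\gamma_tY_{it}+\sigma\xi_i$. Write this vector as $\sum_jW_{ij}$, where
\[
W_{ij}=S_{ij}+\sigma_j\xi_{ij},\qquad S_{ij}=\sum_{t\in\mathcal T_j}\hat\gamma_tY_{it},\qquad\sigma_j^2=\sigma^2m_j/T\ge\epsilon m,
\]
and the $\xi_{ij}$ are independent standard normal vectors. Let $\mathcal R$ be generated by all $W_{ij}$. Given $\mathcal R$, the $a_i$ are fixed and the vectors $Y_{ij}=(Y_{it})_{t\in\mathcal T_j}$ are independent. Put
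\[
l_{ij}=\sum_{t\in\mathcal T_j}c_{it}E_{it},\qquad\bar l_{ij}=\E[l_{ij}\mid W_{ij}],\qquad V_{ij}=\Var(Y_{ij}\mid W_{ij}).
\]
We claim that
\begin{equation}\label{eq:rowstep}
\frac1{nT}\sum_{i,j}\E\bar l_{ij}^2\le Cm^{-1/3},\qquad\E V_{ij}\succeq cI .
\end{equation}

For the first bound, let $|g|\le1$ and $\bar g(s)=\E g(s+\sigma_j\xi_{ij})$. The first and second derivatives of $\bar g$ are $O(m^{-1/2})$ and $O(1/m)$. Expanding in $E_{it}=Y_{it}-\E Y_{it}$ gives $\E[E_{it}\bar g(S_{ij})]=\omega_{it}\hat\gamma_t'\E\nabla\bar g(S_{ij})+O(1/m)$. Summing over $t\in\mathcal T_j$ and maximizing over $g$,
\[
\E|\bar l_{ij}|\le C+Cm^{-1/2}\Big\|\sum_{t\in\mathcal T_j}\omega_{it}c_{it}\hat\gamma_t\Big\|.
\]
By H\"older's inequality, $\E\bar l_{ij}^2\le(\E|\bar l_{ij}|)^{2/3}(\E l_{ij}^4)^{1/3}$. Since $\E l_{ij}^4\le Cm^2$, the first bound follows from \eqref{eq:part}.

For the second bound, let $(\tilde Y,\tilde S)$ be an independent copy of $(Y_{ij},S_{ij})$. For a unit vector $x$, put $D=x'(Y_{ij}-\tilde Y)$. The density of $W_{ij}$ is at most $\varphi_{\sigma_j}(0)$, so
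\[
x'\E V_{ij}x\ge\E\Big[\frac{D^2}{2\varphi_{\sigma_j}(0)}\int\varphi_{\sigma_j}(w-S_{ij})\varphi_{\sigma_j}(w-\tilde S)\,dw\Big]
=2^{-1-d/2}\,\E\big[D^2e^{-\|S_{ij}-\tilde S\|^2/(4\sigma_j^2)}\big].
\]
We have $\E D^2\ge c$ and $\E D^2\|S_{ij}-\tilde S\|^2\le Cm$. Jensen's inequality, under the measure weighted by $D^2$, bounds the right side below by a constant.

\emph{Step 3: the statistics of one group.} Fix $j$. All limits in this step are uniform in $j$. Put
\[
\tilde l=n^{-1/2}\sum_i(l_{ij}-\bar l_{ij}),\qquad U=n^{-1/2}\sum_iU_i,\qquad U_i=(Y_{ij}-\E[Y_{ij}\mid\mathcal R])\otimes a_i .
\]
Given $\mathcal R$, the noisy scores of the periods in $\mathcal T_j$ are equivalent to $\tilde U=U+\tau n^{-1/2}\eta_j$, with $\eta_j$ standard normal. Let $e_j=\E[\tilde l\mid\mathcal R,\tilde U]$. We show that
\begin{equation}\label{eq:colstep}
\E e_j^2\le\frac Cn\sum_i\E\bar l_{ij}^2+o(1).
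\end{equation}

Let $c_{ij}=(c_{it})_{t\in\mathcal T_j}$ and
\[
\Sigma=\Var(U\mid\mathcal R)=\frac1n\sum_iV_{ij}\otimes a_ia_i',\qquad\kappa=\Cov(U,\tilde l\mid\mathcal R)=\frac1n\sum_iV_{ij}c_{ij}\otimes a_i .
\]
By \eqref{eq:loc} and the law of large numbers, replacing $a_i$ by $\alpha_i$ and $V_{ij}$ by $\E V_{ij}$ changes these by $o_p(1)$. So $\Sigma\succeq cI$ wpa1, by \eqref{eq:rowstep}. Next,
\[
\E V_{ij}c_{ij}=(\omega_{it}c_{it})_{t\in\mathcal T_j}-\Cov(Y_{ij},\bar l_{ij}).
\]
The first term contributes nothing to $\kappa$, by \eqref{eq:orth}. The second has squared norm at most $C\E\bar l_{ij}^2$. Hence $\kappa'\Sigma^{-1}\kappa\le Cn^{-1}\sum_i\E\bar l_{ij}^2+o_p(1)$.

It remains to treat $l^\perp=\tilde l-\kappa'\Sigma^{-1}U$. Given $\mathcal R$, it is uncorrelated with $U$. It has the form $n^{-1/2}\sum_il_i^\perp$, and the pairs $(l_i^\perp,U_i)$ are conditionally independent and centered, with average fourth moment $O_p(1)$.

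Let $\phi_i$ be the conditional characteristic function of $U_i$. If $\|W_{ij}\|\le C_m$, the conditional distribution of $Y_{ij}$ dominates $c_m\nu_0^{\otimes m_j}$. For such $i$ and any $h=(h_t)_{t\in\mathcal T_j}$, we have $|\phi_i(h)|\le1-c_m\chi(h_t'a_i)/2$ for each $t$. We choose the $t$ with the largest $\|h_t\|$. If $C_m$ is large, the other units form an arbitrarily small fraction, wpa1. Then \eqref{eq:cramer}, \eqref{eq:loc} and the bounds on $\chi$ and $\chi'$ give, wpa1,
\[
\max_i\prod_{i'\ne i}|\phi_{i'}(h)|\le\exp\{-c_mn\min(\|h\|^2,1)\}\qquad\text{for }\|h\|\le\log T .
\]
Consider
\[
\hat q(x)=\E[l^\perp e^{\mathrm ix'\tilde U}\mid\mathcal R]
=e^{-\tau^2\|x\|^2/(2n)}\sum_i\frac{\E[l_i^\perp(e^{\mathrm ix'U_i/\sqrt n}-1)\mid\mathcal R]}{\sqrt n}\prod_{i'\ne i}\phi_{i'}(x/\sqrt n).
\]
For $\|x\|\le\sqrt n\log T$, it is at most $O_p(1)\|x\|\exp\{-c_m\min(\|x\|^2,n)\}$. For larger $x$, it is at most $O_p(1)e^{-\tau^2\|x\|^2/(2n)}$, whose integral over that region vanishes. On bounded sets it tends to zero in probability, by Lyapunov's theorem and because $l^\perp$ and $U$ are uncorrelated. Therefore $\int|\hat q|\to_p0$.

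By Fourier inversion, the product of $\E[l^\perp\mid\mathcal R,\tilde U=u]$ and the conditional density of $\tilde U$ at $u$ tends to zero uniformly in $u$. Since $\tilde U$ is tight and $l^\perp$ has conditional fourth moment $O_p(1)$, the conditional mean square of $\E[l^\perp\mid\mathcal R,\tilde U]$ given $\mathcal R$ is $o_p(1)$. So $\E[e_j^2\mid\mathcal R]\le2\kappa'\Sigma^{-1}\kappa+o_p(1)$. Since $\E e_j^4\le\E\tilde l^4\le C_m$, taking expectations gives \eqref{eq:colstep}.

\emph{Step 4: summing over groups.} Let $\W^+$ be generated by $\mathcal R$ and the first two blocks of $\tilde G$. Under a canonical link, the second block is a function of the $a_i$ plus independent noise. Given $\W^+$, the outcomes of different groups are independent. Define
\[
L_j=\frac1{\sqrt{nT}}\sum_il_{ij},\qquad P_j=\frac1{\sqrt{nT}}\sum_i\sum_{t\in\mathcal T_j}X_{it}E_{it},\qquad P=\sum_jP_j .
\]
Then $L=\sum_jL_j$ and
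\[
\bar L_j:=\E[L_j\mid\W^+]=(nT)^{-1/2}\sum_i\bar l_{ij}+T^{-1/2}e_j .
\]
The $\bar l_{ij}$ are independent and centered, and the $e_j$ are independent and centered given $\mathcal R$. By \eqref{eq:rowstep} and \eqref{eq:colstep},
\[
\E\Big(\sum_j\bar L_j\Big)^2=\sum_j\E\bar L_j^2\le Cm^{-1/3}+o(1).
\]
Without conditioning on $\W^+$, the pairs $(L_j,P_j)$ are independent, with fourth moments $O(m^2/T^2)$. Hence $\sum_jL_j^2-v_{NT}\to0$ and, by \eqref{eq:orth}, $\sum_jL_jP_j\to0$, both in mean square. It follows that
\[
\E\Big[|\E(L\mid\W^+)|+|\Var(L\mid\W^+)-v_{NT}|+\|\Cov(L,P\mid\W^+)\|\Big]\le Cm^{-1/6}+o(1).\]

The only part of $\W$ that $\W^+$ does not determine is the third block of $\tilde G$. Given $\W^+$, it is equivalent to $P$ plus independent normal noise with variance $\tau^2T/n\ge c$. For any function $g$ of $\W$ with $|g|\le1$, averaging over this noise gives a function $\bar g(\W^+,P)$ whose derivatives in $P$ are bounded uniformly in $g$.

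Given $\W^+$, apply Lindeberg's replacement argument to $(\phi(L)-\bar\phi)\bar g(\W^+,P)$. At an expected cost of $O(\sqrt{m/T})$, it replaces $(L,P)$ by a normal vector with the same conditional mean and covariance. By the last display, at a further cost of $Cm^{-1/6}+o(1)$, we may take its first coordinate to be $\mathcal N(0,v_{NT})$ and independent of the rest. The expectation is then zero. Thus
\[
\sup_{|g|\le1}\big|\E[(\phi(L)-\bar\phi)g(\W)]\big|\le Cm^{-1/6}+o(1).
\]
Letting $T\to\infty$, then $m\to\infty$, and finally $K\to\infty$ completes the proof.
\end{proof}

\end{document}
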